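# On the limits of variational Bayes inference for nearly square linear regression models with Gaussian designs

Claude

*Autonomous unpublished manuscript*

## Summary

You, Ormerod & Müller showed that variational Bayes (VB) for the linear model with independent normal and inverse gamma priors gives a consistent variance estimate and valid standard errors when the number of covariates $p$ is fixed. We determine how large $p$ can be relative to the sample size $n$. We assume fixed hyperparameters, normal errors and Gaussian covariates with a well conditioned covariance matrix $\Omega$.

Suppose that the coefficient vector has bounded norm and $p\le n+o(n)$. Then the variance estimate is consistent if and only if $(n-p)/\sqrt n\to\infty$, and at $p=n$ it converges to half the true variance. The standard errors nevertheless remain asymptotically exact beyond $p=n$. They do so precisely while $p\le n+\{1+o(1)\}(\sigma_0/\sigma_\beta)(\operatorname{tr}\Omega^{-1})^{1/2}$, where $\sigma_0^2$ and $\sigma_\beta^2$ are the noise and prior variances. We also locate the point near $p=n$ at which the variational Akaike information criterion prefers the full model to a fixed correct one. Finally, over coefficient vectors with bounded mean square, a uniformly consistent estimator of the noise variance exists if and only if $p\le n+o(n^{2/3})$.

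*Key words:* consistency; frequentist coverage; interpolation threshold; minimax lower bound; variance estimation.

## 1. Introduction

Variational approximations are attractive for large regression problems, so it matters whether their standard errors can be trusted there. You, Ormerod & Müller (2014) studied a linear model in which the coefficients and the noise variance are independent a priori. For fixed $p$ they proved that the VB estimators are consistent, and they justified the VB standard errors by comparison with least squares. They also introduced the variational Akaike information criterion (VAIC), and advised against diffuse priors unless $p<n+2A$, where $A$ is the prior shape parameter.

Later work on limit distributions and model selection treats general models of fixed dimension (Wang & Blei 2019; Zhang & Yang 2024). In high dimensions, VB has been analysed under sparsity (Ray & Szabó 2022; Castillo *et al.* 2024) and with known noise variance (Mukherjee & Sen 2022). Lee & Deb (2026) obtain empirical Bayes inference for $p=o(n^{2/3})$, and Harvey, Pleiss & Hughes (2026) compare hyperparameter estimates across variational families. For exact posteriors, Yano & Kato (2020) bound coverage errors in settings where least squares is available. The ridge regression results of Dobriban & Wager (2018) and Han & Xu (2023) use a penalty of order $n$ or keep $p/n$ away from one. The guarantees of You *et al.* (2014) turn out to end outside all of these settings, where $p/n\to1$ and the implied ridge penalty is random and bounded.

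Two papers on variance estimation are closer to ours. Moran, Ročková & George (2019) recommend independent priors because conjugate priors underestimate the variance when $p$ is comparable to $n$. Finocchio & Schmidt-Hieber (2020) show, in a sequence model, that a mismatch between an independent prior and the true means can also make the variance posterior inconsistent. One would expect an inconsistent variance estimate to spoil the standard errors. We show that near $p=n$ the inconsistency is exactly what keeps them valid.

Take normal errors, a well conditioned Gaussian design, fixed hyperparameters and a coefficient vector of bounded norm. Put $w=(\sigma_0/\sigma_\beta)(\operatorname{tr}\Omega^{-1})^{1/2}$, which is of order $\sqrt p$. As $p$ increases, VB passes through three regimes.

1. If $(n-p)/w\to\infty$, the variance estimate is consistent and the standard errors are valid.
2. If $(p-n)/w\to\kappa\in(-\infty,1]$, the variance estimate converges to a fraction of the truth, which falls to zero at $\kappa=1$. The standard errors are still valid. They would be invalid if any consistent variance estimate were used instead.
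3. If $\kappa>1$ and $p-n=o(n)$, the standard errors are too large by the factor $\kappa$.

When $p/n\to\gamma>1$, we give an example in which coverage tends to zero. We also treat dense coefficient vectors, and prove a lower bound that limits every estimator of the variance for such vectors. To our knowledge these thresholds are new.

Section 2 reduces the VB equations to one scalar equation. Section 3 contains the main results, and Section 4 treats the VAIC. Section 5 evaluates the limits numerically and Section 6 concludes. The propositions are proved in the Appendix.

## 2. Variational Bayes estimation for linear regression

For an $n\times p$ design matrix $X$, the model of You *et al.* (2014) is
$$y\mid\beta,\sigma^2\sim N(X\beta,\sigma^2I),\qquad \beta\sim N(0,\sigma_\beta^2I),\qquad \sigma^2\sim\mathrm{IG}(A,B).$$
Under the restriction $q(\beta,\sigma^2)=q(\beta)q(\sigma^2)$, the optimal factors are $N(\mu,\Sigma)$ and $\mathrm{IG}\{A+n/2,(A+n/2)d\}$, where
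$$\Sigma=(d^{-1}X^\top X+\sigma_\beta^{-2}I)^{-1},\qquad \mu=d^{-1}\Sigma X^\top y,\tag{1}$$
$$d=F(d)\equiv\frac{2B+\|y-X\mu\|^2+\operatorname{tr}(X^\top X\Sigma)}{2A+n}.\tag{2}$$
We regard $\mu$ and $\Sigma$ as functions of $d$ and call any root $\hat d>0$ of (2) a *VB solution*. The global VB optimum is one such solution. The *VB algorithm* iterates $d\leftarrow F(d)$. The VB estimators are
$$\beta_{\rm VB}=\mu(\hat d),\qquad \sigma^2_{\rm VB}=\hat d\,(2A+n)/(2A+n-2).$$

Let $G(d)=(\sigma_\beta^2XX^\top+dI)^{-1}$ and $t(d)=\operatorname{tr}G(d)$. We often omit the argument $d$.

**Result 1.** *For all $n$ and $p$,*
$$(2A+n)\{F(d)-d\}=2B-2Ad+d^2\{\|Gy\|^2-t\}.\tag{3}$$
*The VB algorithm converges to a VB solution from every positive starting value. If $F(M)\le M$ and the starting value is at most $M$, then so is the limit.*

**Proof.** We have $\mu=\sigma_\beta^2X^\top Gy$, so $y-X\mu=dGy$. Also $\operatorname{tr}(X^\top X\Sigma)=d(n-dt)$. This gives (3). Diagonalising $XX^\top$ shows that $d^2\|Gy\|^2$ and $d(n-dt)$ are continuous, bounded and nondecreasing in $d$. The same is then true of $F$, and $F\ge2B/(2A+n)$. The iterates are therefore monotone, and both remaining claims follow. ∎

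The right side of (3) is $2d$ times the derivative of the exact log posterior density of $\log\sigma^2$, evaluated at $\log d$. VB solutions are thus stationary points of that density, and the variance bias found below originates in the prior.

## 3. Main results

Limits are taken as $n\to\infty$. The dimension $p$, the matrix $\Omega$, the true coefficient vector $\beta_0$ and a unit vector $u\in\mathbb R^p$ are deterministic and may depend on $n$. We use the following assumptions.

**A1.** $y=X\beta_0+\varepsilon$, where $\varepsilon\sim N(0,\sigma_0^2I)$ is independent of $X$. The positive constants $\sigma_0^2,\sigma_\beta^2,A,B$ are fixed.

**A2.** The rows of $X$ are independent $N(0,\Omega)$, and the eigenvalues of $\Omega$ lie in a fixed interval $[C_0^{-1},C_0]$.

**A3.** $(p-n)/w\to\kappa\in[-\infty,\infty]$, where $w=(\sigma_0/\sigma_\beta)(\operatorname{tr}\Omega^{-1})^{1/2}$.

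**A4.** $\beta_0^\top\Omega^{-1}\beta_0/(\sigma_\beta^2\operatorname{tr}\Omega^{-1})\to\rho<\infty$, and $u^\top\Omega^{-1}\beta_0=o(n^{1/4})$.

The procedure does not use $\Omega$. When $\Omega=I$, the number $\rho$ is the limiting mean square of the true coefficients divided by the prior variance. The second part of A4 then holds if $u$ selects one bounded coefficient. When $\kappa$ is finite, $p/n\to1$ and $w$ is of order $\sqrt n$.

Define the studentised error
$$T(d)=\frac{u^\top\{\mu(d)-\beta_0\}}{s(d)},\qquad s(d)^2=u^\top\Sigma(d)u.$$
We call the VB standard error $s(\hat d)$ *valid* if $T(\hat d)\to N(0,1)$ in distribution.

### 3.1. Theory

Replacing $(y,X,\beta,B,d)$ by $(y/\sigma_0,\ X\sigma_\beta/\sigma_0,\ \beta/\sigma_\beta,\ B/\sigma_0^2,\ d/\sigma_0^2)$ preserves the assumptions. It leaves $T,w,\kappa,\rho$ and $\sigma^2_{\rm VB}/\sigma_0^2$ unchanged. In the propositions, and in the proofs of Theorems 1, 2 and 4, we therefore take $\sigma_0=\sigma_\beta=1$. Then
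$$w^2=\operatorname{tr}\Omega^{-1},\qquad \mu=X^\top Gy,\qquad \Sigma=I-X^\top GX=d(X^\top X+dI)^{-1}.$$
The formulas involving $G$ also define $\mu$ and $\Sigma$ at $d=0$ when $p>n$. We write "w.h.p." for "with probability tending to one", and $c,C$ for positive constants that may change between occurrences.

**Proposition 1.** *Assume A2 and $\limsup p/n\le1$. Let $d=d_n$ be deterministic, with $1/d=O(1)$ and $d=o(n)$. Then*

(a) *$t\xrightarrow{P}\infty$;*

(b) *$t\,u^\top\Sigma u/(u^\top\Omega^{-1}u)=1+O_p\{t^{-1}+(dt)^{-1/2}\}$ for every deterministic sequence of unit vectors $u$;*

(c) *$t(p-n+dt)/w^2\xrightarrow{P}1$.*

Part (c) is a form of the Marchenko–Pastur equation near the origin; see Cacciapuoti, Maltsev & Schlein (2013) for square matrices with independent entries. We give a direct proof, using the decomposition of a Gaussian design along $\Omega^{-1}u$ that is standard in debiasing (Bellec & Zhang 2023).

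For finite $\kappa$, let $D=(0,\infty)$ if $\kappa\le0$ and $D=[0,\infty)$ if $\kappa>0$. For $d\in D$ put
$$r(d)=\frac{\kappa+\sqrt{\kappa^2+4d}}2,\qquad H(d)=\frac{1+\rho\,r(d)^2}{d+r(d)^2}.$$
Note that $r^2-\kappa r=d$.

**Proposition 2.** *Assume A1–A4 with $\kappa$ finite.*

(a) *Uniformly on compact subsets of $D$, in probability,*
$$t/w\to1/r,\qquad w\,s^2/(u^\top\Omega^{-1}u)\to r,\qquad \|Gy\|^2/t\to H.$$
*This does not require the second part of A4.*

(b) *If $\tilde d>0$ is any random sequence with $\tilde d\xrightarrow{P}d_0\in D$, then $T(\tilde d)\to N\{0,H(d_0)\}$ in distribution.*

(c) *If $\kappa\le0$, the reciprocal of the smallest VB solution is $O_p(1)$.*

The same function $H$ appears in (a) and (b). Thus the sampling variance of $T(d)$ is asymptotically $\|Gy\|^2/t$, and by (3) this is the ratio that VB sets equal to one. It fails to do so only when the ratio stays below one as $d$ decreases to zero, or when there is no bounded solution.

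**Theorem 1.** *Assume A1–A4 with $\kappa$ finite.*

(a) *Let $\rho<2$, and let $\hat d$ be a VB solution with $\hat d=O_p(1)$. The VB algorithm returns such a solution from any $O_p(1)$ starting value. Then*
$$\frac{\sigma^2_{\rm VB}}{\sigma_0^2}\xrightarrow{P}d_*\equiv\max\{0,\,1-(1-\rho)r_*^2\},\qquad r_*=\frac{\kappa+\sqrt{\kappa^2+8-4\rho}}{4-2\rho}.$$
*Moreover $T(\hat d)\to N(0,V)$ in distribution, where $V=1$ if $\kappa\le0$ and $V=\min(1,\rho+\kappa^{-2})$ if $\kappa>0$.*

(b) *If $\rho>2$ and $\kappa\ge0$, then $\sigma^2_{\rm VB}\xrightarrow{P}\infty$ for every choice of VB solution.*

(c) *If $\tilde d$ is any positive consistent estimator of $\sigma_0^2$, then $T(\tilde d)\to N\{0,H(1)\}$ in distribution, and $H(1)=1$ only when $\rho=1$.*

**Proof.** The sign of $H(d)-1$ is that of $1+\kappa r-(2-\rho)r^2$. For $\rho<2$ this quadratic is positive on $(0,r_*)$ and negative on $(r_*,\infty)$. As $d$ runs over $(0,\infty)$, $r(d)$ increases from $\max(\kappa,0)$ to infinity. Also $r_*^2-\kappa r_*=1-(1-\rho)r_*^2$. It follows that, for $d>0$, $H(d)-1$ has the sign of $d_*-d$. Furthermore, $d_*=0$ exactly when $\kappa>0$ and $H(0)=\rho+\kappa^{-2}\le1$.

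By (3), $F(d)-d$ has the sign of
$$\frac{\|Gy\|^2}{t}-1+\frac{2B-2Ad}{d^2t}.\tag{4}$$
By Proposition 2(a), this converges to $H-1$ uniformly on each $[\delta,M]\subset(0,\infty)$. Hence, w.h.p., all solutions in $[\delta,M]$ lie in any prescribed neighbourhood of $d_*$. Also $F(M)<M$ w.h.p. for each $M>d_*$, so Result 1 gives the claim about the algorithm.

When $d_*>0$ we must exclude solutions near zero. For $\kappa\le0$ this is Proposition 2(c). For $\kappa>0$, take $\delta<\min(d_*,B/A)$. Then $H>1$ on $[0,\delta]$ and the last term of (4) is positive, so (4) is positive on $(0,\delta]$ w.h.p.

Thus $\hat d\xrightarrow{P}d_*$. Proposition 2(b) gives the normal limit with variance $H(d_*)=V$, which proves (a).

Under the conditions of (b), $H>1$ throughout $D$. The same argument shows that, for each $M$, there is w.h.p. no solution in $(0,M]$. Part (c) is Proposition 2(b) with $d_0=1$. ∎

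At $p=n$, part (a) gives $\sigma^2_{\rm VB}\xrightarrow{P}\sigma_0^2/(2-\rho)$ together with valid standard errors, for every $\rho<2$. Part (c) shows that the bias cannot be removed without cost. For finite $\kappa$ and $\rho\ne1$, no choice of $d$ in (1) is both consistent for $\sigma_0^2$ and gives valid standard errors.

For coefficient vectors of bounded norm we can treat every VB solution and every value of $\kappa$.

**Proposition 3.** *Assume A1–A3, $\|\beta_0\|=O(1)$ and $\limsup p/n\le1$. Let $\hat d$ be any VB solution. Then*

(a) *$\hat d=O_p(1)$;*

(b) *if $\kappa=-\infty$, then $\hat d\xrightarrow{P}1$ and $T(\hat d)\to N(0,1)$ in distribution;*

(c) *if $\kappa=\infty$, then $\hat d\xrightarrow{P}0$ and $T(\hat d)\xrightarrow{P}0$.*

Define $g(-\infty)=1$, $g(\kappa)=0$ for $\kappa\in[1,\infty]$, and
$$g(\kappa)=1-\frac{(\kappa+\sqrt{\kappa^2+8})^2}{16},\qquad-\infty<\kappa\le1.$$

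**Theorem 2.** *Assume A1–A3 and $\|\beta_0\|=O(1)$. Let $\hat d$ be any VB solution.*

(a) *If $\limsup p/n\le1$, then $u^\top(\beta_{\rm VB}-\beta_0)\xrightarrow{P}0$,*
$$\frac{\sigma^2_{\rm VB}}{\sigma_0^2}\xrightarrow{P}g(\kappa),\qquad\text{and}\qquad T(\hat d)\to N\left\{0,\frac1{\max(1,\kappa)^2}\right\}\ \text{in distribution}.$$
*In particular, $\sigma^2_{\rm VB}$ is consistent if and only if $\kappa=-\infty$, and the standard errors are valid if and only if $\kappa\le1$.*

(b) *If $p/n\to\gamma\in(1,\infty)$, $\Omega=I$ and $\beta_0=bu$ for a fixed $b$, then*
$$u^\top\beta_{\rm VB}\xrightarrow{P}b/\gamma,\qquad T(\hat d)\xrightarrow{P}-(b/\sigma_\beta)\sqrt{1-1/\gamma}.$$
*At any fixed nominal level, the coverage of the VB interval therefore tends to zero if $|b|$ is large enough.*

**Proof.** (a) For finite $\kappa$, A4 holds with $\rho=0$, and we apply Proposition 3(a) and Theorem 1(a). For infinite $\kappa$ we apply Proposition 3(b, c). In every case $\hat d\le2$ w.h.p., so $s(\hat d)\le s(2)\xrightarrow{P}0$ by Proposition 1. Since $T(\hat d)=O_p(1)$, the estimator $u^\top\beta_{\rm VB}$ is consistent.

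(b) All eigenvalues of $XX^\top$ lie in $[cn,Cn]$ w.h.p., and $\|y\|^2=O_p(n)$. Thus
$$\sup_{d>0}\frac{\|Gy\|^2}{t}\le\sup_{d>0}\frac{\|y\|^2(Cn+d)}{n(cn+d)^2}=O_p(n^{-1}),$$
and (3) forces $\hat d\le B/A$ w.h.p. Since $\|G(d)-G(0)\|\le d/(cn)^2$, both $\|\mu(\hat d)-\mu(0)\|$ and $\|\Sigma(\hat d)-\Sigma(0)\|$ are $O_p(n^{-1})$.

The matrix $\Sigma(0)$ projects onto a uniformly distributed subspace of dimension $p-n$, so $s(0)^2\xrightarrow{P}1-1/\gamma$. Finally,
$$u^\top\{\mu(0)-\beta_0\}=-b\,s(0)^2+u^\top X^\top G(0)\varepsilon.$$
The last term has conditional variance at most $\|G(0)\|=O_p(n^{-1})$. ∎

The condition $\kappa=-\infty$ is equivalent to $(n-p)/\sqrt n\to\infty$. Since A3 always holds along subsequences, part (a) gives the two characterisations stated in the Summary.

### 3.2. A limit for all estimators

Theorem 1 leaves open whether another method could estimate $\sigma_0^2$ when the coefficients are dense and $p$ exceeds $n$. Dicker (2014), Janson, Barber & Candès (2017) and Kong & Valiant (2018) estimate the variance without sparsity by combining quadratic forms in $y$, and we use the same idea. Their error bounds scale with the variance of the response, which is here of order $n$, and so do not give consistency.

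Fix $M>0$. Let $\mathcal P_n$ consist of the distributions in A1–A2 with $\|\beta_0\|^2\le Mp$ and $1\le\sigma_0^2\le2$.

**Theorem 3.** *An estimator of $\sigma_0^2$ that is uniformly consistent over $\mathcal P_n$ exists if and only if $\max(p-n,0)=o(n^{2/3})$. The condition is necessary even if $\Omega=I$ is known.*

**Proof.** For necessity, pass to a subsequence on which $k=p-n\ge cn^{2/3}$. Take $\Omega=I$ and draw $\beta_0\sim N(0,mI)$ with $m=M/2$, so that $\|\beta_0\|^2\le Mp$ w.h.p. Let $P_j$ be the resulting law of $(X,y)$ when $\sigma_0^2=j$, for $j=1,2$. Given $X$, the response is $N(0,mXX^\top+jI)$.

Let $\lambda_i$ be the eigenvalues of $XX^\top$ and put $a_i=(m\lambda_i+1)^{-1}$. Since $\log(1+a)-a/(1+a)\le a^2/2$,
$$\mathrm{KL}(P_1\|P_2)=\frac12\,\mathbb E\sum_i\left\{\log(1+a_i)-\frac{a_i}{1+a_i}\right\}\le\frac{\mathbb E\operatorname{tr}(XX^\top)^{-2}}{4m^2}.$$
The last expectation equals $n(p-1)/\{k(k-1)(k-3)\}$ (von Rosen 1988), which is bounded. The two error probabilities of any test sum to at least $\frac12\exp\{-\mathrm{KL}(P_1\|P_2)\}$ (Tsybakov 2009, chapter 2). Comparing a uniformly consistent estimator with $3/2$ would give a test contradicting this bound.

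For sufficiency, use the residual mean square when $p\le n-\sqrt n$. Otherwise $|p-n|=o(n^{2/3})$, and we can choose $d=d_n$ with
$$1+(p-n)^2/n=o(d),\qquad d=o(n^{1/3}).$$
Define $G,t,\Sigma$ with $\sigma_\beta=1$, and put $t_j=t(jd)$ for $j=1,2,3$. Proposition 1 concerns only $X$, and its part (c) gives
$$t_j=\{1+o_p(1)\}\{\operatorname{tr}\Omega^{-1}/(jd)\}^{1/2}.$$
The $t_j$ and their pairwise differences are therefore of exact order $(n/d)^{1/2}$.

At each of the three arguments,
$$y^\top Gy=\|\beta_0\|^2-\beta_0^\top\Sigma\beta_0+2\varepsilon^\top GX\beta_0+\varepsilon^\top G\varepsilon.$$
Let $S=\beta_0^\top\Omega^{-1}\beta_0=O(n)$. Proposition 1(b) gives
$$\beta_0^\top\Sigma\beta_0=S/t_j+t_j\,O_p\{(d^3/n)^{1/2}+(d^3/n)^{1/4}\}=S/t_j+o_p(t_j).$$
Also $\|GX\beta_0\|^2\le\beta_0^\top\Sigma\beta_0/d=O_p(t_j)$ and $\operatorname{tr}G^2\le t_j/d$. The two terms containing $\varepsilon$ therefore sum to $\sigma_0^2t_j+O_p(t_j^{1/2})$. Hence
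$$t_j\,y^\top G(jd)y=\sigma_0^2t_j^2+\|\beta_0\|^2t_j-S+o_p(n/d).$$
A second divided difference removes the linear and constant terms:
$$\sum_{j=1}^3\frac{t_j\,y^\top G(jd)y}{\prod_{l\ne j}(t_j-t_l)}=\sigma_0^2+o_p(1).$$
The left side depends only on the data. The argument applies along every sequence of distributions in $\mathcal P_n$, so the consistency is uniform. ∎

## 4. The variational Akaike information criterion

With $\theta=(\beta,\sigma^2)$, the criterion of You *et al.* (2014) can be written as
$$\mathrm{VAIC}=-4\,\mathbb E_q\log p(y\mid\theta)+2\log p(y\mid\mathbb E_q\theta),$$
and smaller values are preferred. Unlike the classical AIC, it remains finite for $p\ge n$. We compare a correct model of fixed size with the model containing all $p$ covariates.

**Theorem 4.** *Assume A1–A3 with $\kappa$ finite. Suppose that $\|\beta_0\|=O(1)$ and that only the first $p_0$ coefficients can be nonzero, where $p_0\ge1$ is fixed. For any VB solutions in the two models,*
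$$n^{-1}(\mathrm{VAIC}_p-\mathrm{VAIC}_{p_0})\xrightarrow{P}1+\log g(\kappa),$$
*where $\log0=-\infty$. Let $\kappa_A=(e-2)/\sqrt{e^2-e}\approx0.332$. Then w.h.p. the VAIC prefers the small model if $\kappa<\kappa_A$, and the full model if $\kappa>\kappa_A$.*

**Proof.** Put $a=A+n/2$ and $R=\|y-X\mu\|^2/\hat d$, and let $\psi$ be the digamma function. In either model,
$$-2\,\mathbb E_q\log p(y\mid\theta)=n\log(2\pi\hat d)+n\{\log a-\psi(a)\}+R+n-\hat dt,$$
$$-2\log p(y\mid\mathbb E_q\theta)=n\log(2\pi\hat d)+n\log\{a/(a-1)\}+(1-1/a)R.$$
Since $\log a-\psi(a)=O(1/a)$,
$$\mathrm{VAIC}=n\log(2\pi\hat d)+2(n-\hat dt)+(1+1/a)R+O(1).$$
By (3), $0\le R=2A+\hat dt-2B/\hat d$.

In the full model, $\hat d\,t(\hat d)\le2t(2)=O_p(\sqrt n)$ w.h.p., so $\mathrm{VAIC}_p/n=\log(2\pi\hat d)+2+o_p(1)$. In the small model, $0\le n-\hat dt\le p_0$ and $\hat d\xrightarrow{P}1$, so $\mathrm{VAIC}_{p_0}/n\xrightarrow{P}\log(2\pi)+1$. The limit now follows from Theorem 2(a). Finally, $g$ is strictly decreasing on $(-\infty,1]$, and $g(\kappa_A)=1/e$. ∎

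## 5. Numerical example

Table 1 evaluates the limits in Theorems 1(c), 2 and 4 for a coefficient vector of bounded norm. The entries are computed from the formulas and are not simulation results.

TABLE 1. *Limiting behaviour, with nominal coverage 0.95*

| $\kappa$ | $\sigma^2_{\rm VB}/\sigma_0^2$ | VB coverage | Coverage with $d=\sigma_0^2$ | VAIC choice in Theorem 4 |
|---|---|---|---|---|
| $-2$ | 0.866 | 0.950 | 0.966 | small |
| $-1$ | 0.750 | 0.950 | 0.979 | small |
| $0$ | 0.500 | 0.950 | 0.994 | small |
| $0.5$ | 0.289 | 0.950 | 0.999 | full |
| $1$ | 0 | 0.950 | 1.000 | full |
| $1.5$ | 0 | 0.997 | 1.000 | full |

For $\Omega=I$, $\sigma_0=\sigma_\beta$ and $n=10\,000$, the rows correspond to values of $p$ from about 9800 to 10150. The limits describe problems in which $w$ is large. With a very diffuse prior and moderate $n$, $w$ can be below one, and the table should not be used as an approximation.

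## 6. Conclusions

For well conditioned Gaussian designs and coefficient vectors of bounded norm, the guarantees of You *et al.* (2014) end at different dimensions. Variance estimation fails once $n-p$ is of order $\sqrt n$. The VAIC prefers a fixed correct model to a nearly square one until $p\approx n+0.332w$. The standard errors stay valid until $p\approx n+w$, because the VB equation for the variance also studentises the coefficient estimates. For dense coefficients, no method estimates the variance uniformly consistently once $p-n$ is of order $n^{2/3}$.

Our proofs use the Gaussian design to obtain exact independence. Whether the same constants hold for other designs remains open.

## Appendix: Proofs

We use two facts about a matrix $Z$ of independent $N(0,1)$ entries.

First, if $Z$ is $n\times m$ and $m/n\to1$, the empirical eigenvalue distribution of $ZZ^\top/n$ converges weakly in probability to the law with density $(2\pi)^{-1}\{(4-x)/x\}^{1/2}$ on $(0,4)$ (Marchenko & Pastur 1967).

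Second, if $Z$ is $N\times m$ with $N\ge m$, its smallest singular value is at most $\eta(\sqrt N-\sqrt{m-1})$ with probability at most $(C\eta)^{N-m+1}+e^{-cN}$ (Rudelson & Vershynin 2009, theorem 1.1). Let $\ell$ be the smallest nonzero eigenvalue of $XX^\top$. Under A2, if $p=O(n)$ and $|p-n|\to\infty$, it follows that
$$\ell\ge c(p-n)^2/n\quad\text{w.h.p.}\tag{5}$$

### Proof of Proposition 1

(a) Write $X=Z\Omega^{1/2}$, and append independent columns to $Z$ to make it square if $p<n$. Then $XX^\top\le C_0ZZ^\top$. For each $\eta>0$, eventually $t\ge\operatorname{tr}(C_0ZZ^\top+\eta nI)^{-1}$. This lower bound converges to the integral of $(C_0x+\eta)^{-1}$ under the Marchenko–Pastur law, which diverges as $\eta\downarrow0$.

(b) Define
$$\omega=(u^\top\Omega^{-1}u)^{-1},\qquad v=\omega\Omega^{-1}u,\qquad h=u-v,\qquad P=I-uu^\top,$$
$$X_0=XP,\qquad z=Xv,\qquad \xi=Xu.$$
The quantities $\omega$, $1/\omega$ and $\|h\|$ are bounded. Since $h\perp u$, we have $\xi=z+X_0h$. Since $P\Omega v=0$, the vector $z\sim N(0,\omega I)$ is independent of $X_0$.

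Let $G_0,t_0,\Sigma_0$ be defined from $X_0$ as $G,t,\Sigma$ are from $X$. Because $XX^\top=X_0X_0^\top+\xi\xi^\top$, the Sherman–Morrison formula gives
$$s^{-2}=1+\xi^\top G_0\xi,\qquad G\xi=s^2G_0\xi,\qquad0\le t_0-t\le1/d.\tag{6}$$

Given $X_0$, the variable $z^\top G_0z$ has mean $\omega t_0$ and variance at most $2\omega^2t_0/d$. The variable $z^\top G_0X_0h$ has mean zero and variance at most $\omega\|h\|^2/d$. Also $h^\top X_0^\top G_0X_0h\le\|h\|^2$. Therefore
$$s^{-2}=\omega t+O_p\{1+(t/d)^{1/2}\},$$
which together with (a) proves (b).

(c) Put $R_u=\omega ts^2$. By (b), $R_u\xrightarrow{P}1$ along every sequence of unit vectors. We establish uniform integrability on the event $E_n=\{dt\ge6\}$, which holds w.h.p.

Since $z^\top G_0z\le2\xi^\top G_0\xi+2\|h\|^2\le Cs^{-2}$, we have $R_u\le C/W$, where $W=z^\top G_0z/(\omega t_0)$. Now $E_n\subset\{dt_0\ge6\}$. On the latter event and given $X_0$, $W$ is a weighted average of independent $\chi_1^2$ variables with weights at most $1/6$. Concavity of the logarithm gives $\mathbb E(e^{-xW}\mid X_0)\le(1+x/3)^{-3}$ for $x\ge0$. Hence
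$$\mathbb E(W^{-2}\mid X_0)\le\int_0^\infty x(1+x/3)^{-3}\,dx=9/2.$$
It follows that $\sup_u\mathbb E(|R_u-1|\,1_{E_n})\to0$.

The quantity $t\operatorname{tr}\Sigma/w^2$ is the average of $R_u$ over the coordinate vectors, with deterministic weights $(\Omega^{-1})_{jj}/w^2$. It therefore converges to one in probability. Since $\operatorname{tr}\Sigma=p-n+dt$, this proves (c). ∎

### Proof of Proposition 2

(a) Fix $d>0$. By Proposition 1(c), the positive variable $x=t/w$ satisfies $dx^2+\{\kappa+o(1)\}x=1+o_p(1)$. Hence $x\xrightarrow{P}1/r$. Proposition 1(b) then gives the limit for $s^2$.

As functions of $d$, $t$ is convex with derivative $-\operatorname{tr}G^2$, and $u^\top\Sigma u$ is concave with derivative $\|GXu\|^2$. Their derivatives lie between difference quotients, so they converge to the derivatives of the limits. Applying this with $u$ parallel to $\beta_0$ gives
$$\frac{\operatorname{tr}G^2}{w}\xrightarrow{P}\frac{r'}{r^2},\qquad\frac{\|GX\beta_0\|^2}{w}\xrightarrow{P}\rho r',\qquad\text{where }r'=\frac r{d+r^2}.\tag{7}$$
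Given $X$, the variable $\|Gy\|^2$ has mean $\operatorname{tr}G^2+\|GX\beta_0\|^2$. Its variance is at most $(2\operatorname{tr}G^2+4\|GX\beta_0\|^2)/d^2=O_p(w)$. Thus $\|Gy\|^2/w\xrightarrow{P}H/r$.

If $\kappa>0$, then (5) gives $\ell\ge c$ w.h.p. The commuting matrices $G(0)$ and $G(\delta)$ then satisfy $G(\delta)\le G(0)\le(1+\delta/c)G(\delta)$. The same holds for $G_0$, since $X_0$ is a Gaussian design on the $(p-1)$-dimensional space $u^\perp$. Letting $\delta\downarrow0$ and using (6) extends the limits to $d=0$.

Finally, $t$, $s^2$ and $\|Gy\|^2$ are monotone in $d$ and their normalised limits are continuous and positive. The convergence is therefore uniform on compact subsets of $D$.

(b) Put $y_0=X_0\beta_0+\varepsilon$, so that $y=y_0+\xi u^\top\beta_0$ and $z$ is independent of $(X_0,y_0)$. By (6), $T=s(\xi^\top G_0y_0-u^\top\beta_0)$. Substituting $\xi=z+X_0h$ gives the exact identity
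$$T=s\left\{z^\top G_0y_0-v^\top\beta_0-h^\top\Sigma_0P\beta_0+h^\top X_0^\top G_0\varepsilon\right\}.\tag{8}$$

The pair $(X_0,y_0)$ is a regression on $u^\perp$ satisfying A1–A2, with coefficient vector $P\beta_0$. Its inverse covariance matrix on $u^\perp$ is $\Omega^{-1}-\omega\Omega^{-1}uu^\top\Omega^{-1}$. Passing to this regression changes $w^2$ by $O(1)$ and $\beta_0^\top\Omega^{-1}\beta_0$ by $o(n)$, so $\kappa$ and $\rho$ are unchanged. Part (a) therefore yields
$$\|G_0(d_0)y_0\|^2/w\xrightarrow{P}H(d_0)/r(d_0).\tag{9}$$
It also gives $h^\top\Sigma_0h=O_p(1/w)$ and $\beta_0^\top P\Sigma_0P\beta_0=O_p(w)$, uniformly for $d$ in compact subsets of $D$. For the original regression, part (a) gives $w\omega s(\tilde d)^2\xrightarrow{P}r(d_0)$, so $s(\tilde d)=O_p(n^{-1/4})$.

Let $J=\{d\in D:|d-d_0|\le\delta\}$. For small $\delta$, w.h.p. $\tilde d\in J$ and $\sup_J\|G_0\|\le C$, with $C$ independent of $\delta$. When $d_0=0$ this uses (5).

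The second term in braces in (8) is $o(n^{1/4})$ by A4. The third is $O_p(1)$ uniformly on $J$, by the Cauchy–Schwarz inequality. Given $X_0$, the fourth term and its derivative in $d$ are centred normal with bounded variances on $J$. Integrating the derivative shows that its supremum is also $O_p(1)$. These three terms therefore contribute $o_p(1)$ to $T(\tilde d)$.

For the first term, on the event that $\sup_J\|G_0\|\le C$,
$$\mathbb E\Big[\sup_{d\in J}|z^\top\{G_0(d)-G_0(d_0)\}y_0|\ \Big|\ X_0,y_0\Big]\le\omega^{1/2}\int_J\|G_0(x)^2y_0\|\,dx\le C\delta\|G_0(d_0)y_0\|.$$
Letting $n\to\infty$ and then $\delta\downarrow0$, we obtain
$$T(\tilde d)=s(\tilde d)\,\omega^{1/2}\|G_0(d_0)y_0\|\,N+o_p(1),\qquad N=\frac{z^\top G_0(d_0)y_0}{\omega^{1/2}\|G_0(d_0)y_0\|}.$$
The variable $N$ is exactly standard normal. By (9), its multiplier converges in probability to $H(d_0)^{1/2}$.

(c) Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $XX^\top$, and let $\tilde y_i$ be the coordinates of $y$ in a corresponding orthonormal basis. Given $X$, the $\tilde y_i^2$ are independent and stochastically at least $\chi_1^2$. By the strong law of large numbers,
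$$L=\max_{0\le j\le n}\sum_{i\le j}(\tfrac12-\tilde y_i^2)=O_p(1).$$
The weights $f_i=d/(d+\lambda_i)$ are nonincreasing in $i$ and at most one. Summation by parts gives, simultaneously for all $d>0$,
$$d^2\|Gy\|^2=\sum_if_i^2\tilde y_i^2\ge\tfrac12d^2\operatorname{tr}G^2-L.\tag{10}$$

Fix $0<\delta\le\min\{B/(2A),1/16\}$. The ratio $\operatorname{tr}G^2/t$ is nonincreasing in $d$, because $(\operatorname{tr}G^2)^2\le t\operatorname{tr}G^3$. By (7), its value at $\delta$ converges to $1/\{\delta+r(\delta)^2\}$, which is at least $1/(2\delta)$ when $\kappa\le0$. Thus, w.h.p., $\operatorname{tr}G^2\ge t/(4\delta)$ for all $d\le\delta$.

If some $d\le\delta$ is a VB solution, then (3) gives $d^2t\ge B+d^2\|Gy\|^2$. Combining this with (10),
$$L\ge\left(\frac1{8\delta}-1\right)d^2t\ge\frac B{16\delta}.$$
Since $L=O_p(1)$, the limit superior of the probability of this event tends to zero as $\delta\downarrow0$. ∎

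### Proof of Proposition 3

(a) Let $\tilde\varepsilon_i$ be the coordinates of $\varepsilon$ in the eigenbasis used above. By the strong law, $L'=\max_{1\le j\le n}j^{-1}\sum_{i\le j}\tilde\varepsilon_i^2=O_p(1)$. Summation by parts gives $d^2\|G\varepsilon\|^2\le L'\sum_if_i^2\le L'dt$. Also $d^2\|GX\beta_0\|^2\le d\|\beta_0\|^2/4$. By (3), every solution satisfies
$$d^2t\le2B+d\|\beta_0\|^2/2+2L'dt.$$
If $d\ge\max(1,4L')$, this implies $t(1)\le d\,t(d)\le4B+\|\beta_0\|^2$. By Proposition 1(a), that event has probability tending to zero.

(b) Put $\nu=n-p$, $K=X^\top X$ and $\beta_{\rm LS}=K^{-1}X^\top y$. Then $\nu/\sqrt n\to\infty$, so $\ell\xrightarrow{P}\infty$ by (5). Moreover $\mathbb E\operatorname{tr}K^{-1}=w^2/(\nu-1)=o(\nu)$, and hence $\|\beta_{\rm LS}\|^2=o_p(\nu)$.

Since $\mu=(I-\Sigma)\beta_{\rm LS}$, equation (2) becomes
$$(2A+\nu+\operatorname{tr}\Sigma)\hat d=2B+\|y-X\beta_{\rm LS}\|^2+\|X\Sigma\beta_{\rm LS}\|^2.$$
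Here $\operatorname{tr}\Sigma\le\hat d\operatorname{tr}K^{-1}$ and $\|X\Sigma\beta_{\rm LS}\|^2\le\hat d\|\beta_{\rm LS}\|^2/4$. Both are $o_p(\nu)$ by (a). The residual sum of squares is $\chi_\nu^2$, so $\hat d\xrightarrow{P}1$.

Let $m^2=u^\top K^{-1}u$. Then $s(\hat d)/m\xrightarrow{P}1$, and
$$u^\top(\mu-\beta_0)=u^\top(K+\hat dI)^{-1}X^\top\varepsilon-u^\top\Sigma\beta_0.$$
The last term is at most $s\|\beta_0\|(\hat d/\ell)^{1/2}=o_p(s)$ in absolute value. When $\hat d\le2$, the first term differs from $u^\top K^{-1}X^\top\varepsilon$ by at most
$$\int_0^2|u^\top(K+xI)^{-2}X^\top\varepsilon|\,dx,$$
whose mean given $X$ is at most $2m/\ell$. Since $u^\top K^{-1}X^\top\varepsilon/m\sim N(0,1)$, the normal limit follows.

(c) By (5), both $\ell$ and the smallest eigenvalue $\ell_0$ of $X_0X_0^\top$ diverge in probability. Also $t(0)\ge t(1)\xrightarrow{P}\infty$, and $t(\hat d)/t(0)\xrightarrow{P}1$ by (a). Given $X$, the mean of $\|G(0)y\|^2$ is at most $\{\|\beta_0\|^2+t(0)\}/\ell=o_p\{t(0)\}$. Hence (3) gives
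$$2B/\hat d^2\ge t(\hat d)-\|G(0)y\|^2\xrightarrow{P}\infty,$$
so $\hat d\xrightarrow{P}0$.

By (6), $T=-u^\top\Sigma\beta_0/s+s\,\xi^\top G_0\varepsilon$. When $\hat d\le1$, the first term is at most $\{\beta_0^\top\Sigma(1)\beta_0\}^{1/2}$ in absolute value, which is $o_p(1)$ by Proposition 1. For the second term, integrating the derivative in $d$ gives
$$\mathbb E\Big\{\sup_{0\le d\le1}|\xi^\top G_0(d)\varepsilon|\ \Big|\ X\Big\}\le(1+\ell_0^{-1})\|G_0(0)\xi\|\le\frac{1+\ell_0^{-1}}{s(0)\,\ell_0^{1/2}}.$$
Since $s(1)^2\le(1+\ell_0^{-1})s(0)^2$, this term is also $o_p(1)$. ∎

## References

Bellec, P.C. & Zhang, C.-H. (2023). Debiasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.* **51**, 391–436.

Cacciapuoti, C., Maltsev, A. & Schlein, B. (2013). Local Marchenko–Pastur law at the hard edge of sample covariance matrices. *J. Math. Phys.* **54**, 043302.

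Castillo, I., L'Huillier, A., Ray, K. & Travis, L. (2024). A variational Bayes approach to inference for low-dimensional parameters in high-dimensional linear regression. arXiv:2406.12659.

Dicker, L.H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* **101**, 269–284.

Dobriban, E. & Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.* **46**, 247–279.

Finocchio, G. & Schmidt-Hieber, J. (2020). Bayesian variance estimation in the Gaussian sequence model with partial information on the means. *Electron. J. Stat.* **14**, 239–271.

Han, Q. & Xu, X. (2023). The distribution of ridgeless least squares interpolators. arXiv:2307.02044.

Harvey, E., Pleiss, G. & Hughes, M.C. (2026). Occam's razor is only as sharp as your ELBO. arXiv:2604.25984.

Janson, L., Barber, R.F. & Candès, E. (2017). EigenPrism: inference for high dimensional signal-to-noise ratios. *J. R. Stat. Soc. Ser. B* **79**, 1037–1065.

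Kong, W. & Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Adv. Neural Inf. Process. Syst.* **31**.

Lee, S. & Deb, N. (2026). Parametric mean-field empirical Bayes in high-dimensional linear regression. arXiv:2601.16842.

Marchenko, V.A. & Pastur, L.A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* **1**, 457–483.

Moran, G.E., Ročková, V. & George, E.I. (2019). Variance prior forms for high-dimensional Bayesian variable selection. *Bayesian Anal.* **14**, 1091–1119.

Mukherjee, S. & Sen, S. (2022). Variational inference in high-dimensional linear regression. *J. Mach. Learn. Res.* **23**.

Ray, K. & Szabó, B. (2022). Variational Bayes for high-dimensional linear regression with sparse priors. *J. Amer. Statist. Assoc.* **117**, 1270–1281.

Rudelson, M. & Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* **62**, 1707–1739.

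Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* New York: Springer.

von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scand. J. Statist.* **15**, 97–109.

Wang, Y. & Blei, D.M. (2019). Frequentist consistency of variational Bayes. *J. Amer. Statist. Assoc.* **114**, 1147–1161.

Yano, K. & Kato, K. (2020). On frequentist coverage errors of Bayesian credible sets in moderately high dimensions. *Bernoulli* **26**, 616–641.

You, C., Ormerod, J.T. & Müller, S. (2014). On variational Bayes estimation and variational information criteria for linear regression models. *Aust. N. Z. J. Stat.* **56**, 73–87.

Zhang, Y. & Yang, Y. (2024). Bayesian model selection via mean-field variational approximation. *J. R. Stat. Soc. Ser. B* **86**, 742–770.
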